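# LIMITS OF OUTLIER REJECTION BY REWEIGHTING FROM A NONROBUST START IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

For robust estimation of multivariate location and shape, Rocke (1996) observed that a well chosen weight function can lead the reweighting iteration from the sample mean and covariance to a good solution despite many outliers. This paper determines how far any choice of weights can go in this respect, for normal data in dimension $p\to\infty$ with a fraction $\varepsilon$ of shifted points. The weights are nonnegative functions of the current Mahalanobis distance. They may change at every step, but must retain an effective fraction $e$ of the data. There is an explicit constant $K(e)$ such that (1) if $\varepsilon$ exceeds $1/(K(e)\sqrt{2p})$ by a fixed factor, one distant cluster defeats every such iteration; (2) if $\varepsilon$ is below this value by a fixed factor, one monotone rule recovers from any shifts with finite second moment. Both statements hold for the population and, with unimodal weights, for samples of size $n\gg p^4$. In such samples the failure persists under $\exp(o(\varepsilon p))$ restarts from random subsets of $p+1$ points. In the population, recovery from the mean and covariance at a fixed $\varepsilon$ requires a step that retains an exponentially small fraction of the data.

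*AMS subject classifications.* 62H12, 62F35.

*Key words and phrases.* Efficiency, masking, outlier rejection, reweighting, shift outliers, starting values.

## 1. Introduction

Rocke (1996) showed that the usual $S$-estimators of multivariate location and shape give positive weight to obvious outliers when the dimension $p$ is large. He proposed weight functions that adapt to the dimension, among them the biflat. Their most striking property was computational. In an experiment with $p=10$ and a cluster of shifted normal points, he started the reweighting iteration at the mean and covariance of all the data. The biweight failed at 10% contamination, while the biflat did not fail until 24%. Since robust starting points are expensive, one would like to know how much more a better weight function could achieve.

Earlier work gives partial guidance. Under arbitrary contamination, monotone $M$-estimators and iterated ellipsoidal trimming have breakdown at most $1/(p+1)$ [Maronna (1976); Donoho and Gasko (1992)]. These results concern particular procedures and do not restrict the outliers to be shifts. The closest work is that of Rocke and Woodruff (1996), who showed that the classical Mahalanobis distances of good points and shift outliers overlap in high dimension. Their calculation suggests the order $p^{-1/2}$, since the squared distances differ by about $1/\varepsilon$ and have standard deviation about $\sqrt{2p}$. It does not say what repeated steps with the best weights can do. Maronna and Yohai (2017) compared weight functions and starting points at equal efficiency by simulation. For known covariance, Diakonikolas, Iakovidis, Kane and Pittas (2025) handle a constant fraction of shift outliers by combining exponential weights with eigenvector computations.

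The main result of this paper is a bound that holds for all weight functions at once, together with a rule that attains it. For normal data with shift outliers, Section 2 gives the asymptotically exact tradeoff between the effective fraction of the data that each step retains and the contamination from which the iteration recovers. Below the critical level, one start suffices. Above it, in large samples with unimodal weights, $\exp(o(\varepsilon p))$ random starts all fail. Section 3 treats steps that retain very little of the data. Section 4 compares the biweight and the biflat with the optimum.

## 2. Retention and the critical contamination

By affine equivariance, the good data may be taken to be standard normal. In the *shift model*,

$$X=Z+U,\qquad Z\sim N(0,I_p),\qquad \Pr(U\ne0)\le\varepsilon,\qquad E|U|^2<\infty,$$

with $U$ independent of $Z$. The *cluster model*, used in Rocke's experiment, is the case $U=B\mu$, where $\mu\neq0$ is fixed and $B$ is Bernoulli with mean $\varepsilon\le1/2$.

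In the *population case*, $\hat P$ and $\hat E$ denote the true probability and expectation. In the *sample case*, they refer to the empirical distribution of $n>p$ independent copies of $(Z,U)$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order.

**DEFINITION 1.** Given $(t,C)$, let $d^2(x)=(x-t)^\top C^{-1}(x-t)$. A *reweighting step* chooses a Borel function $w\ge0$ for which $W=w(d^2(X))$ has $\hat EW=1$, and returns

$$t'=\hat E\,WX,\qquad C'=\hat E\,W(X-t')(X-t')^\top. \tag{2.1}$$

Its *retention* is $1/\hat EW^2$. In the sample case $w$ must be unimodal, meaning that each set $\{w>y\}$ is an interval. A *run* is a sequence of such steps, with iterates $(t_k,C_k)$.

The function $w$ may be chosen anew at each step, even with knowledge of which points are outliers. Some restriction is therefore needed in samples, where an arbitrary $w$ could simply select the good points. Any rescaling of $C$ can be absorbed in $w$. Thus the definition covers Rocke's $S$- and $M$-iterations, iterated trimming [Gnanadesikan and Kettenring (1972)] and concentration steps [Rousseeuw and Van Driessen (1999)].

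The *classical start* is (2.1) with $W=1$. An *elemental start* is the mean and covariance of $p+1$ distinct observations whose indices are chosen independently of the data. In the cluster model, the *outlier share* of the weights is $\eta=\hat E\,WB$.

Retention is the effective sample size of Kish (1965) divided by $n$. It is also the large $p$ form of efficiency. The normal efficiency of the location $M$-estimator with weight function $w$ is $(Ew(\chi^2_{p+2}))^2/Ew(\chi^2_{p+2})^2$, and its retention at the normal is the same ratio with $\chi^2_p$. The difference tends to zero if the normalized weights are uniformly bounded.

We now define the critical constant. Let $N$ be a standard normal variable, with distribution function $\Phi$, and put $\ell_s=\exp(sN-s^2/2)$. For $0<e<1$, set

$$D(a,s)=E(a-\ell_s)_+^2,\qquad h(a,s)=a-\sqrt{D(a,s)/e},\qquad K(e)=\sup_{a,s>0}s\,h(a,s). \tag{2.2}$$

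The variable $\ell_s$ has the law of the exponential Brownian martingale at time $s^2$, so $D(a,s)$ is nondecreasing in $s\geq 0$ by Jensen's inequality. For bounded $w\ge0$, the identity $Ew(N+s)=Ew(N)\ell_s$ and the Cauchy–Schwarz inequality give

$$Ew(N+s)\ \ge\ a\,Ew(N)-\{D(a,|s|)\,Ew(N)^2\}^{1/2}. \tag{2.3}$$

When $Ew(N)>0$, write

$$e(w)=\frac{(Ew(N))^2}{Ew(N)^2},\qquad m_w(s)=\frac{Ew(N+s)}{Ew(N)},\qquad K_w=\sup_{s>0}s\,m_w(s).$$

**LEMMA 1.** *The supremum in (2.2) is positive and is attained at some $(a_*,s_*)$. The number $\kappa_*=h(a_*,s_*)$ lies in $(0,1)$. Every bounded $w\geq0$ with $e(w)\ge e$ has $K_w\ge K(e)$. Define $c_*$ by $a_*=\exp(s_*c_*-s_*^2/2)$. Then*

$$w_*(z)=\bigl(1-\exp\{s_*(z-c_*)\}\bigr)_+ \tag{2.4}$$

*has $e(w_*)=e$ and $K_{w_*}=K(e)$.*

**PROOF.** By (2.3), $e(w)\ge e$ implies $m_w(s)\ge h(a,s)$, and hence $K_w\ge K(e)$. Taking $w$ to be the indicator of $z\le\Phi^{-1}(e)$ shows that

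$$h(a,s)\le\Phi(\Phi^{-1}(e)-s)/e<1.$$

Also $h\le a$, and $\sqrt D\ge a-1$ makes $h$ negative for $a>1/(1-\sqrt e)$. Since $D\le a^2\Pr(\ell_s<a)$, $h$ is positive for small $a$. Thus $sh$ has a positive interior maximum.

Stationarity in $a$ gives $E(a_*-\ell_{s_*})_+=\{eD(a_*,s_*)\}^{1/2}$. As $(a_*-\ell_{s_*})_+=a_*w_*(N)$, this says that $e(w_*)=e$. Moreover, (2.3) is an equality for $w_*$ at $(a_*,s_*)$. Hence $s\,m_{w_*}(s)$ lies above $s\,h(a_*,s)$ and touches it at $s_*$, so its derivative vanishes there. It is log-concave, because $m_{w_*}$ is a convolution of log-concave functions. Its maximum is therefore at $s_*$ and equals $K(e)$. □

The next theorem shows that no choice of weights can pass the level $1/(K(e)\sqrt{2p})$.

**THEOREM 1.** *Let $e_p\to e\in(0,1)$. Consider the cluster model as $p\to\infty$, with arbitrary $\mu=\mu_p$ and with $\varepsilon=\varepsilon_p$ satisfying*

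$$\liminf\ \varepsilon\sqrt{2p}\,K(e)>1 .$$

*(a) In the population case, for all large $p$, every run from the classical start whose steps have retention at least $e_p$ has outlier shares*

$$\kappa_*\varepsilon/2\le\eta_k\le1-\kappa_*\varepsilon/2\qquad\text{for all }k\ge1. \tag{2.5}$$

*(b) In the sample case, suppose that $\varepsilon n/(p^2\log p)\to\infty$. With probability tending to $1$, (2.5) holds simultaneously for all runs with retention at least $e_p$, from the classical start and from each of $\exp(o(\varepsilon p))$ elemental starts.*

*In both cases, uniformly in $k\geq1$, $|t_k|\ge\kappa_*\varepsilon|\mu|/2-O(1)$, and the condition number of $C_k$ is at least a constant multiple of $\varepsilon|\mu|^2$.*

Thus a fixed fraction of the bias of the mean remains after any number of steps, however far away the outliers are.

**PROOF.** We use Lemmas A.1–A.3 of the Appendix. In the sample case, we work on the event that the two groups have sizes $\varepsilon n(1+o(1))$ and $(1-\varepsilon)n(1+o(1))$ and that each satisfies Lemma A.1. Write $\hat E_j$ for the $\hat P$-mean given $B=j$.

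Since $K(e)=\kappa_*s_*$, we can fix $\kappa\in[\kappa_*/2,\kappa_*)$ with $\liminf\kappa s_*\varepsilon\sqrt{2p}>1$. Call weights *trapped* if their retention is at least $e_p$ and $\kappa\varepsilon\le\eta\le1-\kappa\varepsilon$. The weights $W=1$ are trapped for large $p$.

*Step 1: trapped weights remain trapped.* Suppose, to the contrary, that along a sequence $p\to\infty$ trapped weights are followed by weights $W'$ that have retention at least $e_p$ but are not trapped. Passing to a subsequence, we may assume that $\varepsilon\to0$ or that $\varepsilon$ is bounded away from $0$.

Let $(t,C)$ come from the trapped weights, and put $A=C^{-1}$. In group $j$,

$$d^2=(Z+b_j)^\top A(Z+b_j),\qquad b_j=j\mu-t.$$

Put $\Delta_j=b_j^\top Ab_j$. By Lemma A.2, $\|A-I\|_F=O(1)$ and $|t-\eta\mu|=O(1)$. The same lemma shows that both $\Delta_j$ are $O(1)$ if $\varepsilon$ is bounded away from $0$. If $\varepsilon\to0$, it gives $\Delta_0=O(1)$ and $\Delta_1\le(1+o(1))/(\kappa\varepsilon)$. In either case $s_j=\Delta_j/\sqrt{2p}$ lies in $[0,s_*]$ for large $p$, and $|Ab_j|^2=O(\sqrt p)$.

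By Lemma A.3, the law of

$$Y=(d^2-\operatorname{tr}A)/\sqrt{2p} \tag{2.6}$$

in group $j$ is within $o(1)$ of $N(s_j,1)$ in total variation. In the sample case, Lemma A.1 gives the same approximation for the empirical law, uniformly over intervals.

Fix $T$ and put $V=\min(W',T)$. Then $V$ and $V^2$ are bounded functions of $Y$, unimodal in the sample case. Integrating over level sets shows that their means in each group are within $o(1)$ of the corresponding normal means. So (2.3) gives, for $i,j\in\{0,1\}$,

$$\hat E_jV\ge a_*\hat E_iV-\{D(a_*,s_*)\hat E_iV^2\}^{1/2}-o(1).$$

Average over $i$ with weights $\hat P(B=i)$. Use the concavity of the square root and the bounds $\hat EV\ge1-1/(e_pT)$ and $\hat EV^2\le1/e_p$. Letting $p\to\infty$ and then $T\to\infty$ gives

$$\liminf\hat E_jW'\ge h(a_*,s_*)>\kappa,\qquad j=0,1.$$

Each group has mass at least $\varepsilon(1-o(1))$, so $W'$ is trapped. This contradiction proves (2.5) for the classical start.

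*Step 2: an elemental start barely distinguishes the groups.* Now let $(t,C)$ be an elemental start and $A=C^{-1}$. Rotate so that $\mu=(L,0,\dots,0)^\top$. Let $\gamma$ be the slope vector when, within the subsample, the first coordinate is regressed on the others. The first column of $A$ is $A_{11}(1,-\gamma^\top)^\top$, so $\|A\|\ge A_{11}|\gamma|^2$ and

$$\mu^\top A\mu\le\|A\|\,L^2/|\gamma|^2 .$$

A Helmert transformation turns the centered subsample into a $p\times p$ matrix $(y,G)$, with $y=Lb+\xi$. Here $\xi$ and $G$ have independent standard normal entries and are independent of $b$. If the subsample contains $k_0$ outliers, then $|b|^2=k_0(1-k_0/(p+1))$. Binomial tail bounds give $|b|^2\ge\varepsilon p/8$, except with probability $2\exp(-\varepsilon p/8)$.

Write $G=\Gamma(G^\top G)^{1/2}$, where $\Gamma$ is a uniformly distributed orthonormal frame independent of $G^\top G$. Then

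$$|\gamma|^2=(\Gamma^\top y)^\top(G^\top G)^{-1}(\Gamma^\top y)=|\Gamma^\top y|^2/\chi,\qquad \chi\sim\chi^2_2$$

[Muirhead (1982), Theorem 3.2.12]. A uniform direction in $\mathbb R^p$ has squared cosine above $1/2$ with a given vector with probability at most $2\exp(-p/4)$. Apply this to $\xi$ and $b$, and to $y$ and the normal to the column space of $G$. Outside these events,

$$|\Gamma^\top y|^2\ge|y|^2/2\ge L^2|b|^2/4.$$

Let $\bar Z$ be the mean of $Z$ over the subsample. It follows that, for $0<\delta<1$,

$$\mu^\top A\mu\le\delta\|A\|\quad\text{and}\quad|\bar Z|\le2, \tag{2.7}$$

except with probability $O(\exp(-\delta\varepsilon p/64))$. If $\delta\to0$ slowly enough, all $\exp(o(\varepsilon p))$ starts satisfy (2.7) with probability tending to $1$.

Fix such a start, and let $Q_j=d^2(Z+j\mu)$ for a fresh normal vector $Z$. Then

$$Q_1-Q_0=2\mu^\top A(Z-\bar Z)+\Bigl(1-\frac{2k_0}{p+1}\Bigr)\mu^\top A\mu .$$

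Since $|A\mu|^2\le\delta\|A\|^2$, this has $L^2$ norm at most $7\sqrt\delta\|A\|$. On the other hand, $\operatorname{Var}Q_0\ge2\|A\|^2$. By Carbery and Wright (2001), every nonzero polynomial $q$ of degree at most $2$ satisfies $\Pr(|q(Z)|\le r\{Eq(Z)^2\}^{1/2})\le c\sqrt r$, with $c$ absolute. Applied to $Q_0$ minus a constant, this shows that the distribution functions of $Q_0$ and $Q_1$ differ uniformly by $o(1)$.

Lemma A.1 holds simultaneously for all $(t,C)$, so the same is true of the two empirical distribution functions. For the first weights $W'$ of the run and $V=\min(W',T)$, we obtain $\hat E_jV=\hat EV+o(1)$. Hence $\liminf\hat E_jW'\ge1$. These weights are trapped, and Step 1 applies from then on.

The last assertion of the theorem follows from (2.5) and Lemma A.2. □

**REMARK 1.** An elemental start is free of outliers with probability $(1-\varepsilon)^{p+1}$. From such a start, one step of retention about $1-\varepsilon$ removes a sufficiently distant cluster. So the order $\varepsilon p$ of the exponent in (b) cannot be improved when $\limsup\varepsilon<1-e$. This familiar count leaves open whether reweighting can repair a contaminated start. Theorem 1 shows that, above the critical level, it almost never can.

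### 2.1. An optimal rule

Let $\hat H$ be the distribution function of the current $d^2(X)$ under $\hat P$. At every step, use the weights

$$W\propto J(\hat H(d^2)),\qquad J=w_*\circ\Phi^{-1}. \tag{2.8}$$

With $J=1$ on $(-\infty,0]$, the function $J$ is continuous and nonincreasing, and it vanishes beyond $\Phi(c_*)$. Weights based on the ranks of distances were used by Roelant, Van Aelst and Croux (2009). A function similar to (2.4) solves a different problem, that of local bias in regression [Yohai and Zamar (1997)].

**THEOREM 2.** *Fix $e\in(0,1)$. Consider the shift model as $p\to\infty$, with any laws of $U$, and suppose that*

$$\limsup\ \varepsilon\sqrt{2p}\,K(e)<1 .$$

*There are constants $c<\infty$ and $\theta<1$, depending only on $e$ and this upper limit, such that the run (2.8) from the classical start satisfies*

$$c^{-1}I\preceq C_k,\qquad C_k+t_kt_k^\top\preceq cI+\theta^k(C_0+t_0t_0^\top)\qquad\text{for all }k. \tag{2.9}$$

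*In the population case this holds for all large $p$, and every step has retention $e$. In the sample case with $n/p^4\to\infty$, it holds with probability tending to $1$, and the retention is $e+o(1)$ uniformly in $k$.*

After a number of steps logarithmic in the size of the shifts, the location error and the condition number are therefore bounded independently of the shifts and of $p$.

**PROOF.** Consider first the population case. Here $\hat H(d^2)$ is uniform, so the weights are bounded by a constant and have retention $e(w_*)=e$.

Let $(t,C)$ be any iterate, obtained from weights $W$, and put $A=C^{-1}$. The weight $\eta$ of $\{U\ne0\}$ tends to $0$. Let $\bar z$ and $S$ be the mean and covariance of $Z$ under the weights $W1\{U=0\}/(1-\eta)$. Then

$$C\succeq(1-\eta)\{S+(\bar z-t)(\bar z-t)^\top\},$$

and the first part of Lemma A.2 gives

$$\|A\|=O(1),\qquad\|A\|_F\le(1+o(1))\sqrt p,\qquad t^\top At=O(1). \tag{2.10}$$

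This proves the first half of (2.9).

Let $H$ be the true distribution function of $d^2(X)$, and let $s(u)=u^\top Au/\sqrt{2p}$. We claim that for any $\delta_p\to0$, uniformly in $u$ and in $(t,A)$ satisfying (2.10),

$$s(u)\,E\,J\bigl(H(d^2(Z+u))-\delta_p\bigr)\le K(e)\,Ew_*(N)+o(1). \tag{2.11}$$

It suffices to consider sequences on which $s(u)\to s\in[0,\infty]$ and $\|A\|_F/\sqrt p\to\beta\in[0,1]$. Let $Y_u$ be (2.6) evaluated at $Z+u$. Then

$$EY_u=s(u)+O\bigl(p^{-1/4}(1+\sqrt{s(u)})\bigr),\qquad\operatorname{Var}Y_u=O\bigl(1+s(u)/\sqrt p\bigr).$$

For finite $s$, $Y_u$ converges in law to $N(s,\beta^2)$. As $\varepsilon\to0$, the mixture $Y_U$ converges to $N(0,\beta^2)$. In particular, the weight in (2.11) vanishes when $Y_u$ exceeds a fixed constant. There are four cases for the left side of (2.11).

- If $s=0$, it tends to $0$ because $J\le1$.
- If $s=\infty$, it is $O(1/s(u)+p^{-1/2})$ by Chebyshev's inequality.
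- If $0<s<\infty$ and $\beta=0$, it tends to $0$ because $H(d^2(Z+u))\to1$ in probability.
- If $0<s<\infty$ and $\beta>0$, it tends to $s\,Ew_*(N+s/\beta)$, which is at most $\beta K(e)Ew_*(N)$ by Lemma 1.

This proves (2.11). Averaging over $U$ shows that the next weights $W'$ satisfy

$$\hat E\,W'U^\top AU\le\varepsilon\sqrt{2p}\,K(e)+o(1)\le\theta_0 \tag{2.12}$$

for a constant $\theta_0<1$. Now $uu^\top\preceq(u^\top Au)\,C$ for every $u$. Hence, for $r>0$,

$$C'+t't'^\top=\hat E\,W'XX^\top\preceq(1+1/r)\,\hat E\,W'ZZ^\top+(1+r)\theta_0\,C. \tag{2.13}$$

The first term is bounded by Lemma A.2. Choosing $r$ with $\theta=(1+r)\theta_0<1$ and iterating gives (2.9).

In the sample case, the sets $\{(z,u):u^\top Au>x,\ d^2(z+u)\le y\}$ form a class of Vapnik–Chervonenkis (VC) dimension $O(p^2)$. Their frequencies are therefore uniformly within $\zeta=O_P(p/\sqrt n)$ of their probabilities. In particular, $|\hat H-H|\le\zeta$. So the normalizing constant in (2.8) is $Ew_*(N)+o(1)$, the retention is $e+o(1)$, and (2.10) follows as before.

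Choose $\delta_p\to0$ so that $\zeta\le\delta_p$ with probability tending to $1$. Then $J(\hat H(d^2))\le J(H(d^2)-\delta_p)$. The right side is a nonincreasing function of $d^2$ that vanishes unless $d^2=O(p)$. Since $\max_i|Z_i|^2=O_P(p+\log n)$, every observation at which it is positive has $U^\top AU=O_P(p+\log n)$. Integration over level sets shows that the sample mean of $U^\top AU\,J(H(d^2)-\delta_p)$ exceeds its expectation by at most $O_P((p+\log n)\zeta)=o_P(1)$, uniformly in $(t,A)$. Thus (2.12) holds again, and the rest of the proof is unchanged. □

**REMARK 2.** In the large $p$ limit, nothing is gained by changing the weight function between steps, by knowing the outliers or by downweighting inliers. A single cluster is a least favorable shift contamination. A trace bound similar to (2.12), for exponential weights and known covariance, is used by Diakonikolas, Iakovidis, Kane and Pittas (2025).

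## 3. Steps of low retention

One might try to evade Theorem 1 by beginning with very inefficient steps. The next result, which is not asymptotic, shows how inefficient they would have to be.

**THEOREM 3.** *(a) There are absolute constants $c,c'>0$ with the following property. In the population case of the cluster model, every run from the classical start whose steps have retention at least*

$$c'\exp(-c\varepsilon^2p)$$

*has $c\varepsilon\le\eta_k\le1-c\varepsilon$ for all $k\geq1$. In the sample case the same holds, with probability at least $1-c'\exp(-cp)$, for all runs from the classical start whose steps have retention at least*

$$c'\exp(-c\varepsilon^2p)+c'\,\frac{p^2\log n}{\varepsilon n}.$$

*(b) In the population case of the shift model, let $0<\varepsilon\le1/160$. The run from the classical start with $W\propto\exp(-20\varepsilon d^2)$ has retention at least $\exp(-3200\varepsilon^2p)/16$ at every step. The upper limits of $|t_k|$ and of the condition number of $C_k$ are bounded in terms of $p$ alone.*

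The proof is in the Appendix. Part (b) shows that the exponent $\varepsilon^2p$ has the right order. For samples, suppose that $\varepsilon$ exceeds a large multiple of $\sqrt{(\log n)/p}$. Then the exponential term in (a) is negligible, and a run can escape only through a step whose effective sample size is $O(p^2\varepsilon^{-1}\log n)$.

## 4. An example: the biweight and the biflat

We now compare Rocke's two iterations with the optimum.

The biweight $S$-iteration with breakdown $r\in(0,1/2]$ uses $W\propto(1-d^2/c^2)_+^2$, where $c$ solves $\hat E(1-d^2/c^2)_+^3=1-r$. For this iteration put

$$\varepsilon^*_p=\frac{27\{(1-r)^{-1/3}-1\}}{4p}. \tag{4.1}$$

A median scaled iteration rescales $d^2$ to a variable $\tilde d^2$ with the median of $\chi^2_p$, and uses $W\propto w_p((\tilde d^2-p)/\sqrt{2p})$. Assume that the $w_p$ vanish to the right of a fixed point and converge uniformly to a bounded continuous $w\not\equiv0$. Assume also that $m_w\ge m_w(s_1)$ on $[0,s_1]$, where $s_1$ maximizes $s\,m_w(s)$. For such an iteration put

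$$\varepsilon_p^*=\frac1{K_w\sqrt{2p}}. \tag{4.2}$$

The biflat with 50% breakdown and asymptotic rejection probability $\alpha<1/2$ has $w(z)=(1-z^2/z_\alpha^2)_+^2$, where $z_\alpha=\Phi^{-1}(1-\alpha)$ [see Rocke (1996), proof of Theorem 3]. Its $m_w$ decreases on $[0,\infty)$, so the assumptions hold.

**THEOREM 4.** *Run either iteration from the classical start in the population case of the cluster model, with $p\to\infty$ and $\varepsilon\to0$. If $\limsup\varepsilon/\varepsilon_p^*<1$, then (2.9) holds for large $p$, with constants free of $p$ and $\mu$. If $\liminf\varepsilon/\varepsilon_p^*>1$, there is $\kappa>0$ such that, for large $p$, $\eta_k\ge\kappa\varepsilon$ for all $k$ and $\mu$.*

**PROOF.** Let $\nu=p$ for the biweight and $\nu=\sqrt{2p}$ for median scaling. Suppose that the current weights are bounded by a fixed constant. Lemma A.2 gives $\|A-I\|_F=O(1)$, $t^\top At=O(1)$ and $\eta\,\mu^\top A\mu\le1+o(1)$. Put $s=\mu^\top A\mu/\nu$, and suppose first that $s$ is bounded.

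For the biweight, $d^2/p=1+js+o_P(1)$ in group $j$. Hence $p/c^2\to1-(1-r)^{1/3}$, and the next weights satisfy

$$E(W'\mid B=1)=m(s)+o(1), \tag{4.3}$$

with $m(s)=(1-gs)_+^2$ and $g=(1-r)^{-1/3}-1$. The maximum of $s\,m(s)$ is $4/(27g)$, at $s_1=1/(3g)$.

For median scaling, the variable $Y$ of (2.6) is asymptotically $N(js,1)$ in group $j$. The median of $d^2$ is $\operatorname{tr}A+o(\sqrt p)$, so the argument of $w_p$ is $(1+o(1))Y+o(1)$. This gives (4.3) with $m=m_w$.

In both cases $\varepsilon_p^*=1/(\nu s_1m(s_1))$. For any $s$, the good group determines the scale and the normalizing constant in the limit. So for large $p$ the weights $W'$ have a bound depending only on $r$ or $w$, and the argument can be repeated. If $s\to\infty$, Chebyshev's inequality gives $sE(W'\mid B=1)\to0$.

Therefore $E\,W'U^\top AU\le(1+o(1))\varepsilon/\varepsilon_p^*$, and (2.13) proves the first assertion. For the second, take $\kappa<m(s_1)\le1$ with $\liminf\kappa\varepsilon\nu s_1>1$. If $\eta\ge\kappa\varepsilon$, then $s\le s_1$, and (4.3) gives $\eta'\ge\kappa\varepsilon$. The initial share is $\varepsilon$. □

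For $r=1/2$, (4.1) is $1.75/p$. This confirms, for large $p$, Rocke's suspicion that the biweight fails at a level tied to the reciprocal of the dimension. The biflat has the optimal order but not the optimal constant, as Table 1 shows. The entries are rounded numerical values, and no proof depends on them.

TABLE 1. *Limit of $\sqrt p$ times the critical contamination*

| Retention $e$ | Biflat | Optimum | $s_*$ | $c_*$ |
|---|---|---|---|---|
| 0.94 | 0.71 ($\alpha=0.001$) | 0.93 | 1.38 | 1.95 |
| 0.865 | 0.84 ($\alpha=0.01$) | 1.21 | 1.15 | 1.50 |
| 0.50 | | 2.23 | 0.73 | 0.35 |

At equal retention, the two biflat thresholds can be raised by about 31% and 43%, and by no more.

Rocke's experiment used 40% breakdown. The corresponding biflat has the limit $w(z)\approx(1-(z-0.32)^2/4)_+^2$, with $K_w\approx1.02$. At $p=10$, (4.1) and (4.2) give 12.5% and 22%, against the observed 10% and 24%. His sample of 50 points is far outside the range of the theorems, so this agreement is only suggestive.

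## 5. Conclusion

For normal data with shift outliers in high dimension, reweighting with retention $e$ from the classical start can overcome a fraction $1/(K(e)\sqrt{2p})$ of outliers, and asymptotically no more. In large samples with unimodal weights, $\exp(o(\varepsilon p))$ elemental restarts do not change this limit. Rocke's biflat already attains the right order, and the weights (2.8) attain the best constant.

To do better at the same retention, a procedure needs a better start or more information than the current Mahalanobis distances. Methods that search for directions [Peña and Prieto (2001); Tyler, Critchley, Dümbgen and Oja (2009)] use such information and are not subject to these bounds. The case of $n$ proportional to $p$ is not covered here.

## APPENDIX

We use two standard facts about a class of sets of VC dimension $v$ [Boucheron, Bousquet and Lugosi (2005), Sections 3 and 5]. First, $\sup|\hat P-P|=O_P(\sqrt{v/n})$. Second, with probability at least $1-\exp(-x)$, every set in the class satisfies

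$$\hat P\ge P/2-\zeta_1,\qquad P\ge\hat P/2-\zeta_1,\qquad\zeta_1=O((v\log n+x)/n). \tag{A.1}$$

Intersections of a bounded number of sets defined by quadratic inequalities in $O(p)$ variables have $v=O(p^2)$.

**LEMMA A.1.** *Let $Z_1,\dots,Z_n$ be independent $N(0,I_p)$, with $p\to\infty$ and $n/(p^2\log p)\to\infty$. With probability tending to $1$, the following hold uniformly over polynomials $q$ of degree at most $2$: (i) $n^{-1}\sum q(Z_i)^2\le2Eq(Z)^2$; (ii) the frequency of $\{q\le0\}$ is within $o(1)$ of its probability.*

**PROOF.** Part (ii) is the first fact above. For (i), let $f(z)$ be the vector of the $O(p^2)$ orthonormal Hermite polynomials of degree at most $2$. Then

$$|f(z)|^2=1+|z|^2+\|zz^\top-I\|_F^2/2.$$

Since $E\exp(|Z|^2/4)=2^{p/2}$, all $|Z_i|^2$ are at most $2p+8\log n$, except with probability $1/n$. Replace $f(Z_i)$ by $0$ where this bound fails. The matrices $f(Z_i)f(Z_i)^\top$ are then independent and positive semidefinite, with mean at most $I$ and norm at most $R=O((p+\log n)^2)$. By the matrix Chernoff inequality [Tropp (2012), Theorem 1.1], their average has norm above $2$ with probability at most $O(p^2)\exp(-n/(3R))$. This tends to $0$. □

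**LEMMA A.2.** *Let $W\ge0$ be any weights with $\hat EW=1$ and $\hat EW^2=O(1)$. In the sample case, assume the conclusions of Lemma A.1. Then the weighted mean $\bar z$ and covariance $S$ of $Z$ satisfy*

$$|\bar z|=O(1),\qquad\|S-I\|_F=O(1),\qquad\|S^{-1}-I\|_F=O(1).$$

*In the cluster model, assume in the sample case that Lemma A.1 holds in each group and that $\hat P(B=1)\sim\varepsilon$. Let $(t,C)$ be the weighted mean and covariance of $X$, and let $A=C^{-1}$. Then*

$$|t-\eta\mu|=O(1),\qquad\|A-I\|_F=O(1),\qquad\eta(1-\eta)\mu^\top A\mu=O(1).$$

*If also $\varepsilon\to0$, then $\eta\to0$ and $\eta\,\mu^\top A\mu\le1+o(1)$.*

**PROOF.** By Cauchy–Schwarz, $|\hat EWq(Z)|=O(\{Eq(Z)^2\}^{1/2})$ for $q$ of degree at most $2$. Taking $q=v^\top z$, and $q=z^\top Fz-\operatorname{tr}F$ with $F$ symmetric, bounds $|\bar z|$ and $\|S-I\|_F$.

Let $v$ be a unit vector. Every slab $\{|v^\top Z-y|\le r\}$ has $\hat P$-probability at most $r+o(1)$. For small fixed $r$, its weight is therefore at most $1/2$, and so $v^\top Sv\ge r^2/2$. This bounds $\|S^{-1}\|$ and hence $\|S^{-1}-I\|_F$.

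In the cluster model, $t=\eta\mu+\bar z$. The slab bound holds for $X$ in each group, so $\|A\|=O(1)$. Since $C-S$ has rank at most $2$, $A-S^{-1}$ has rank at most $2$ and bounded norm. Thus $\|A-I\|_F=O(1)$.

Next, $\mu^\top A\mu=\sup_v(v^\top\mu)^2/v^\top Cv$. From $(v^\top\mu)B=v^\top X-v^\top Z$ we get

$$|v^\top\mu|\sqrt{\eta(1-\eta)}\le\sqrt{v^\top Cv}+\sqrt{v^\top Sv}=O\bigl(\sqrt{v^\top Cv}\bigr),$$

which is the third bound. If $\varepsilon\to0$, then $\eta=O(\sqrt\varepsilon)$ by Cauchy–Schwarz, and

$$|\hat E\,WB\,v^\top Z|\le\sqrt\eta\,(\hat EW^2)^{1/4}\{\hat EB(v^\top Z)^4\}^{1/4}=O(\sqrt\eta\,\varepsilon^{1/4}).$$

So for $\eta>0$ the weighted correlation $\rho$ of $B$ and $v^\top Z$ is $O(\varepsilon^{1/4})$, uniformly in $v$. The last assertion follows from $v^\top Cv\ge(1-\rho^2)(v^\top\mu)^2\eta(1-\eta)$. □

**LEMMA A.3.** *Let $Q=\sum_i(\lambda_iN_i^2+2\beta_iN_i)+\text{const}$, with independent standard normal $N_i$, and let $\sigma^2=2\sum\lambda_i^2$. If $\max|\lambda_i|/\sigma\to0$, the density of $(Q-EQ)/\sigma$ is at most $(2\pi)^{-1/2}+o(1)$, uniformly in $\beta$. If also $|\beta|/\sigma\to0$, it converges to the standard normal density uniformly and in $L^1$.*

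**PROOF.** Let $\delta=\max\lambda_i^2/\sigma^2$. For $\delta\le1/8$, the modulus of the characteristic function at $x$ is at most

$$\prod_i(1+4x^2\lambda_i^2/\sigma^2)^{-1/4}\le(1+4x^2\delta)^{-1/(8\delta)}\le(1+x^2/2)^{-1}.$$

The product tends to $\exp(-x^2/2)$. If $|\beta|/\sigma\to0$, so does the characteristic function itself, by Lyapunov's theorem. Fourier inversion, dominated convergence and Scheffé's lemma complete the proof. □

**PROOF OF THEOREM 3(a).** Let $\Lambda\ge1$ and $\Lambda_1\ge2\Lambda$ be absolute constants, to be chosen below, and put $\Delta=\Lambda_1/\varepsilon\ge4\Lambda$. With $A=C^{-1}$ and $b_j=j\mu-t$, call $(t,C)$ *masked* if

$$\|A\|\le\Lambda,\qquad b_j^\top Ab_j\le\Delta\quad(j=0,1),$$

and at least $p/3$ eigenvalues of $A$ are at least $1/8$. We show that a step with the stated retention takes a masked pair to a masked pair, and gives each group weight at least $c\varepsilon$. This suffices, because $(0,I+\mu\mu^\top)$ is masked and the step $W=1$ takes it to the classical start.

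Retention is at most $1$, so by enlarging $c'$ we may assume that $p$ is large and that $\Delta\le\sqrt p$. The constants $c_1,c_2,c_3,r,R$ below do not depend on $\Lambda$ or $\Lambda_1$.

Fix a masked pair, and let $f_j$ be the density of $Q_j=(Z+b_j)^\top A(Z+b_j)$. For $|\lambda|\le1/\Delta$, the eigenvalues of $G=(I-2\lambda A)^{-1}$ lie in $[2/3,2]$. Tilting by $\exp(\lambda Q_j)$ gives $Z+b_j$ the law $N(Gb_j,G)$, with normalizing constant

$$M_j(\lambda)=(\det G)^{1/2}\exp(\lambda b_j^\top AGb_j),\qquad|\lambda b_j^\top AGb_j|\le2 .$$

Put $q(\lambda)=\operatorname{tr}AG$ and $\sigma^2=q'(\lambda)=2\operatorname{tr}(AG)^2\ge p/216$. Under the tilted law, the mean of $Q_j$ is within $4\Delta\le4\sqrt p$ of $q(\lambda)$. In the notation of Lemma A.3, its coefficients satisfy $\max\lambda_i\le2\Lambda$ and $|\beta|^2\le8\Lambda\sqrt p$. So its tilted density at $q(\lambda)$ lies between $c_1/\sigma$ and $1/\sigma$. Undoing the tilt shows that $f_0/f_1$ lies between positive absolute constants on

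$$T=[q(-1/\Delta),\,q(1/\Delta)].$$

The derivative of $\frac12\log\det G$ is $q(\lambda)$, so Chernoff's bound gives

$$\Pr(Q_j\notin T)\le\zeta_0=2\exp\{2-p/(432\Delta^2)\}.$$

Let $v$ be a unit vector. Under the tilted law, $v^\top Z$ is normal, with variance in $[2/3,2]$ and mean at most $4\sqrt{\Lambda/\Delta}\le2$ in absolute value. Given $v^\top Z$, $Q_j$ is a Gaussian quadratic polynomial whose eigenvalues interlace those of $AG$. Its conditional density is at most $1/\sigma$ by Lemma A.3.

By Bayes' formula, the density of $v^\top Z$ given $Q_j=q(\lambda)$ is at most $1/c_1$ times the normal density just described. This conditional law is unaffected by the tilt. Hence there are $r\in(0,1]$ and $R<\infty$ such that every event

$$\Omega_{v,y}=\{|v^\top Z|\le R,\ |v^\top Z-y|\ge r\},\qquad y\in\mathbb R,$$

has conditional probability at least $1/2$, given any value of $Q_j$ in $T$.

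Put $\pi_1=\varepsilon$ and $\pi_0=1-\varepsilon$. For every Borel set $F$, we have shown that

$$\Pr(B=j,\ \Omega_{v,y},\ d^2\in F)\ge c_2\pi_j\{\Pr(d^2\in F)-\zeta_0\}.$$

In the sample case, restrict $F$ to intervals and apply (A.1) with $x=p$. In the population case, set $\zeta_1=0$. In both cases

$$\hat P(B=j,\ \Omega_{v,y},\ d^2\in F)\ge\frac{c_2\pi_j}4\{\hat P(d^2\in F)-\zeta\}_+,\qquad\zeta=O(\zeta_0+\zeta_1/\varepsilon).$$

For suitable $c$ and $c'$, the assumed retention is at least $16\zeta$. Since $\hat P(W>x)\le\hat EW^2/x^2$,

$$\int_0^\infty\min\{\hat P(W>x),\zeta\}\,dx\le2(\zeta\hat EW^2)^{1/2}\le1/2 .$$

Integration over the level sets $F=\{w>x\}$ therefore yields

$$\hat E\,W1\{B=j,\ \Omega_{v,y}\}\ge c_3\pi_j, \tag{A.2}$$

with $0<c_3\le1$. This gives the bounds on the outlier share.

Let $(t',C')$ be the new pair and $b_j'=j\mu-t'$. Taking $y=-v^\top b_j'$ in (A.2) gives

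$$v^\top C'v\ge c_3\pi_j\max(r,\ |v^\top b_j'|-R)^2 .$$

So the first two conditions for masking hold with $\Lambda=2/(c_3r^2)$ and $\Lambda_1=\max\{2\Lambda,(1+R/r)^2/c_3\}$.

For the third, note that

$$E(|Z|^2-3p)_+^2\le32E\exp\{(|Z|^2-3p)/4\}\le32\exp(-2p/5).$$

Thus $\hat E(|Z|^2-3p)_+^2\le\exp(-p/5)$, except with probability $32\exp(-p/5)$ in the sample case. We may assume that the retention is at least $\exp(-p/5)$, and then Cauchy–Schwarz gives $\hat EW|Z|^2\le4p$. The compression of $C'$ to the orthogonal complement of $\mu$ has trace at most $4p$. Hence at least $p/2-1\ge p/3$ eigenvalues of $C'$ are at most $8$, and $(t',C')$ is masked. □

**PROOF OF THEOREM 3(b).** Put $\lambda=40\varepsilon\le1/4$ and $w=\exp(-\lambda d^2/2)$. We show by induction that $\|A\|\le2$ and $t^\top At\le9$. This holds at the classical start, where $C\succeq I$ and $C\succeq(1-\varepsilon)tt^\top$.

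Let $G=(I+\lambda A)^{-1}$, so that $\frac23I\preceq G\preceq I$. Given $U=u$, the weighted law of $X$ is $N(G(u+\lambda At),G)$, and

$$E(w\mid U=u)=(\det G)^{1/2}\exp\{-\lambda(u-t)^\top AG(u-t)/2\}.$$

The term $u=0$ gives $Ew\ge(\det G)^{1/2}/4$. Since $(u-t)^\top A(u-t)\ge u^\top Au/2-9$, it follows that

$$E(W\mid U=u)\le9\exp(-\lambda u^\top Au/6).$$

So the shifted points have weight at most $9\varepsilon\le1/2$, and $E\,WU^\top AU\le20\varepsilon/\lambda=1/2$.

Let $\bar z=\lambda GAt$ be the weighted mean of the good points, so that $|\bar z|^2\le9/8$. We have $C'\succeq G$ and $C'\succeq(t'-\bar z)(t'-\bar z)^\top/2$. Therefore $\|A'\|\le3/2$ and $(t'^\top A't')^{1/2}\le\sqrt2+\sqrt{27/16}<3$. This completes the induction.

Finally, $Ew^2\le\det(I+2\lambda A)^{-1/2}$. Using $(1+x)^2/(1+2x)\le\exp(x^2)$ for $x\ge0$, the retention is at least

$$\frac{\det(I+2\lambda A)^{1/2}}{16\det(I+\lambda A)}\ge\frac{\exp(-2\lambda^2p)}{16}.$$

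Hence $E\,WZZ^\top\preceq(3EW^2)^{1/2}I$ is bounded in terms of $p$, and (2.13) with $\theta_0=r=1/2$ gives the result. □
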